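\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{hyp}[prop]{Assumption}
\newtheorem{hyps}[prop]{Assumptions}
\newtheorem{rem}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\varepsilon}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\fin}{\hfill$\Box$}

\title{Optimal approximation of piecewise-deterministic Markov processes\\ by processes with discrete transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
\textbf{Abstract:} We ask how well a piecewise-deterministic Markov process in a bounded domain of $\R^d$ can be approximated when its transition kernel is replaced by a kernel carried by $N$ points. The error is the Wasserstein distance between discounted occupation laws. We assume Lipschitz characteristics, a smooth vector field with no zero on a compact set containing the post-jump locations, and a large enough discount rate. Bounds based on quantization give the rate $N^{-1/d}$. We show that the optimal rate is $N^{-2/(2d-1)}$ in the worst case. For kernels with regular enough densities it is $N^{-2}$ on the line, $\sqrt{\log N}/N$ in the plane and $N^{-1/(d-1)}$ in higher dimension, from every initial point from which a jump can occur. Under additional assumptions, these three rates are also optimal for the invariant law and for the marginal laws over a bounded time interval.

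\section{Introduction}

The subject of this paper is the number of post-jump locations needed to reproduce a piecewise-deterministic Markov process (PDMP) with a given accuracy. Following Davis \cite{Davis}, a PDMP $(X(t))_{t\geq0}$ on an open set $E\subset\R^d$ is built from three characteristics:
\begin{itemize}
\item the flow $\Phi(t|x)$ of a vector field $F$, with exit time $t^\star(x)=\inf\{t>0:\Phi(t|x)\in\partial E\}$;
\item a jump rate $\lambda:\overline E\to\R_+$;
\item a transition kernel $Q(\cdot|u)$, $u\in\overline E$.
\end{itemize}
Started at $Z_0=x$, the process follows the flow up to a time $T_1\leq t^\star(x)$ such that
$$\forall\,t<t^\star(x),\quad\mathbb{P}_x(T_1>t)=G(t|x)=\exp\left[-\int_0^t\lambda(\Phi(s|x))\,\ud s\right].$$
It then jumps to a point $Z_1$ of law $Q(\cdot|\Phi(T_1|x))$ and starts afresh. We write $T_n$ and $Z_n$ for the successive jump times and post-jump locations, with $T_0=0$. A jump is allowed to leave the position unchanged.

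The process has \emph{discrete transitions} if all the measures $Q(\cdot|u)$ are carried by one finite set $\mathcal E\subset E$. Aza\"is and Genadot \cite{AG} estimate the jump rate of such processes. One of their motivations is that discrete kernels serve as approximations of continuous ones, and their example is a TCP process whose kernel has been discretized on $N$ points. We ask how good such an approximation can be.

Let $\mathcal K_N$ be the set of kernels carried by at most $N$ points of $E$. For $\wh Q\in\mathcal K_N$, let $\wh X$ be the PDMP with the same flow and jump rate as $X$ and with kernel $\wh Q$. A hat always refers to this process. For a discount rate $\alpha>0$, the occupation law $\mu_x$ is the probability measure
$$\mu_x(\varphi)=\alpha\,\E_x\int_0^\infty e^{-\alpha t}\varphi(X(t))\,\ud t.$$
The Wasserstein distance $W_1(\mu_x,\wh\mu_x)$ is the largest error on this discounted cost over all $1$-Lipschitz functions $\varphi$. We study the best error from a given initial point, and the best uniform error,
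$$e_N(x)=\inf_{\wh Q\in\mathcal K_N}W_1(\mu_x,\wh\mu_x),\qquad e_N=\inf_{\wh Q\in\mathcal K_N}\,\sup_{x\in E}W_1(\mu_x,\wh\mu_x).$$

The usual way to discretize the jumps of a PDMP is optimal quantization \cite{dSDG,BdSD}. These schemes also discretize the inter-jumping times. Their error bounds, such as \cite[Theorem 4.5]{BdSD}, contain the quantization error of the $Z_n$'s, which is at least of order $N^{-1/d}$ when $Z_n$ has a density \cite{GL}. Dual quantization \cite{PW} gives errors of second order, but for test functions with a Lipschitz gradient. Quasi-Monte Carlo rules are applied in \cite{KLST} to smoothed iterated integrals that represent a given cost. Wasserstein bounds for other perturbations of a PDMP can be found in \cite{HZ,BBD}. We know of no earlier determination of the order of $e_N$.

We show that $N^{-1/d}$ is never the right order under the regularity conditions of Assumptions \ref{hyp:main}, for $\alpha$ large enough. One always has $e_N=O(N^{-2/(2d-1)})$, and a $d$-dimensional TCP process attains this bound (Propositions \ref{prop:upper} and \ref{prop:sharp}). Our main result (Corollary \ref{cor:main}) concerns kernels with densities as in Assumption \ref{hyp:dens}. For every such process, and every $x$ from which a jump can occur, $e_N(x)$ and $e_N$ have the exact order
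\begin{equation}\label{eq:rate}
\e_N=\begin{cases}N^{-2}&\text{if }d=1,\\ \sqrt{\log N}\,/N&\text{if }d=2,\\ N^{-1/(d-1)}&\text{if }d\geq3.\end{cases}
\end{equation}
For $d\geq3$ we also find the sharp worst-case exponent for densities bounded in $\mathbb L^p$. It interpolates between the two regimes, with a transition at $p=(d-1)/(d-2)$.

The exponent $1/(d-1)$ is familiar from the approximation of measures by curves of given length \cite{EGNS}. Here the curves are imposed by the flow, the mass along them is imposed by $\lambda$, and one grid must serve all the measures $Q(\cdot|u)$ with nonnegative weights. We reduce the problem to cubature for functions with one additional derivative along the flow. In the plane, this leads to the theory of irregularities of distribution: we use the point sets of Davenport \cite{Dav} and adapt the Riesz product of Hal\'asz \cite{Hal}. Lower bounds for weighted point sets appear in \cite{Chen}. In higher dimension we use positive weights on random nodes, as is done for finite-dimensional spaces in \cite{MN}. We obtain them from duality and a hitting argument of the type used for $\e$-nets \cite{HW}.

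Section \ref{s:2} contains the reduction to cubature. Section \ref{s:3} describes the discrete kernels and states the rates. Section \ref{s:4} treats two worst-case examples. The proofs are gathered in Appendix \ref{s:app}.

\section{Characterization of the approximation error}\label{s:2}

The following conditions are in force throughout the paper.

\begin{hyps}\label{hyp:main}~
\begin{enumerate}[(a)]
\item $E$ is bounded, $F:\R^d\to\R^d$ is Lipschitz and of class $C^3$, and $\lambda$ is Lipschitz.
\item The measures $Q(\cdot|u)$ are carried by a compact set $K\subset E$ on which $F$ does not vanish, and $u\mapsto Q(\cdot|u)$ is Lipschitz for $W_1$.
\item Either $t^\star$ is infinite on $E$, or it is bounded on $E$ and Lipschitz in a neighborhood of $K$.
\end{enumerate}
\end{hyps}

\noindent
Deterministic transitions and forced jumps are thus allowed. We fix an open set $U\supset K$ with $\overline U\subset E$, on which $t^\star$ is infinite or Lipschitz. The letters $c$ and $C$ denote positive constants that never depend on $N$, on $\wh Q$ or on the test functions.

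Let $\X\psi(x)=\partial_t\psi(\Phi(t|x))|_{t=0}$ be the derivative along the flow. On a set $A$ we use the norms
$$\|\psi\|_{L(A)}=\sup_A|\psi|+\mathrm{Lip}_A(\psi),\qquad\|\psi\|_{M(A)}=\|\psi\|_{L(A)}+\|\X\psi\|_{L(A)}.$$
Both are submultiplicative. We write $Q\psi(u)=\int\psi(z)Q(\ud z|u)$. The distance between two kernels carried by $U$, and the discounted measure of the post-jump locations, are defined by
$$\Delta(Q,\wh Q)=\sup_{u\in\overline E}\ \sup_{\|\psi\|_{M(U)}\leq1}|Q\psi(u)-\wh Q\psi(u)|,\qquad m_x(\psi)=\E_x\sum_{n\geq1}e^{-\alpha T_n}\psi(Z_n).$$

\begin{prop}\label{prop:charac}~
\begin{enumerate}[(i)]
\item There exists $\alpha_0>0$ such that, for each $\alpha\geq\alpha_0$ and all kernels $\wh Q$ carried by $U$,
\begin{equation}\label{eq:up}
\sup_{x\in E}W_1(\mu_x,\wh\mu_x)\leq C\,\Delta(Q,\wh Q).
\end{equation}
\item For each $\alpha>0$, all $\wh Q\in\mathcal K_N$, all $x\in E$ and all $\psi$ with compact support in $E$ and $\|\psi\|_{M(E)}<\infty$,
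\begin{equation}\label{eq:low}
|m_x(\psi)-\wh m_x(\psi)|\leq C\,\|\psi\|_{M(E)}\,W_1(\mu_x,\wh\mu_x).
\end{equation}
\end{enumerate}
\end{prop}

\noindent
Testing the process against Lipschitz functions thus amounts to testing its post-jump locations against functions $\psi$ such that both $\psi$ and $\X\psi$ are Lipschitz. Quantization bounds only use the first of these two properties.

\section{Discretization procedure}\label{s:3}

We first straighten the flow. Points of the cube $I=[0,1]^d$ are written $(t,y)$ with $y\in[0,1]^{d-1}$. Given $z\in K$, an orthonormal basis $(\xi_i)$ of $F(z)^\perp$ and $\delta>0$, set
\begin{equation}\label{eq:chart}
\Theta(t,y)=\Phi\Big(\delta(t-\tfrac12)\,\Big|\,z+\delta\sum_{i=1}^{d-1}(y_i-\tfrac12)\xi_i\Big).
\end{equation}
For small $\delta$, this is a $C^3$ diffeomorphism from a neighborhood of $[-1,2]^d$ onto an open subset of $U$, and $\partial_t(\psi\circ\Theta)=\delta\,(\X\psi)\circ\Theta$. We cover $K$ by finitely many sets $\Theta_j((0,1)^d)$. We then choose smooth functions $\chi_j\geq0$, compactly supported in these sets, whose sum is $1$ on $K$.

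Each piece $\chi_jQ(\cdot|u)$ is pulled back to $I$, replaced by a nonnegative measure of the same mass on a grid $\Gamma\subset I$, and sent back by $\Theta_j$. The sum over $j$ defines $\wh Q(\cdot|u)$. We use three grids with $O(n)$ points, none of which depends on $u$.
\begin{itemize}
\item For a general kernel, $\Gamma$ is the anisotropic lattice
$$\Gamma_0=\big(k^{-1}\mathbb Z\times k^{-2}\mathbb Z^{d-1}\big)\cap I,\qquad k=\lceil n^{1/(2d-1)}\rceil.$$
The variable $y$ is rounded to a nearest node. The variable $t$ is sent at random to one of its two neighbors so as to preserve its mean, as in \cite{PW}.
\item For densities in the plane, $\Gamma$ is a Davenport set, with weights proportional to the density.
\item For densities in dimension $d\geq3$, $\Gamma$ is the union of $\Gamma_0$ and of a suitable realization of $n$ uniform random points. The weights are obtained by minimizing the cubature error.
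\end{itemize}

\begin{prop}\label{prop:upper}
For each $N\geq2$ there is a kernel $\wh Q_N\in\mathcal K_N$, carried by $U$, such that $\Delta(Q,\wh Q_N)$ is at most a constant times
\begin{enumerate}[(i)]
\item $N^{-2/(2d-1)}$, with no further assumption;
\item $\sqrt{\log N}/N$, if $d=2$ and the $Q(\cdot|u)$ have densities that are bounded in $C^2(\R^2)$;
\item the following quantity, if $d\geq3$ and the $Q(\cdot|u)$ have densities that are bounded in $\mathbb L^p(\R^d)$:
$$\begin{cases}N^{-(3-1/p)/(2d-1)}&\text{if }1<p<p_d,\\ (\log N/N)^{1/(d-1)}&\text{if }p=p_d,\\ N^{-1/(d-1)}&\text{if }p_d<p\leq\infty,\end{cases}\qquad\text{where }p_d=\frac{d-1}{d-2}.$$
\end{enumerate}
The same bounds hold for $e_N$ when $\alpha\geq\alpha_0$.
\end{prop}

\noindent
The next lower bound applies to each individual process. It holds even if the grid and the weights are chosen for one known initial point.

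\begin{prop}\label{prop:lower}
Let $\alpha>0$ and $x\in E$. If the measure $\mathbb P_x(T_1<\infty,\,Z_1\in\cdot)$ is not singular with respect to the Lebesgue measure, then $e_N(x)\geq c\,\e_N$ for all $N\geq2$.
\end{prop}

\noindent
The two propositions match under the following condition.

\begin{hyp}\label{hyp:dens}
The measures $Q(\cdot|u)$ have densities. If $d=2$, these are bounded in $C^2(\R^2)$. If $d\geq3$, they are bounded in $\mathbb L^p(\R^d)$ for some $p>p_d$.
\end{hyp}

\begin{cor}\label{cor:main}
Under Assumptions \ref{hyp:main} and \ref{hyp:dens}, let $\alpha\geq\alpha_0$ and let $x$ satisfy $\mathbb P_x(T_1<\infty)>0$. Then, with $\e_N$ given by \eqref{eq:rate},
$$\forall\,N\geq2,\quad c\,\e_N\leq e_N(x)\leq e_N\leq C\,\e_N.$$
\end{cor}

\noindent
The discount can be removed in two situations. In the first one the jumps are mixing. We write $d_{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

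\begin{prop}\label{prop:inv}
Suppose that Assumption \ref{hyp:dens} holds, that $t^\star$ is bounded and that, for some $\eta>0$,
$$\forall\,u,u'\in\overline E,\quad d_{TV}\big(Q(\cdot|u),Q(\cdot|u')\big)\leq\min\big(C|u-u'|,\,1-\eta\big).$$
Then Corollary \ref{cor:main} holds for every $\alpha>0$. Moreover, let $\pi$ and $\wh\pi$ be any invariant laws of $X$ and $\wh X$. Then $W_1(\pi,\wh\pi)\leq C\e_N$ for $\wh Q=\wh Q_N$, and $W_1(\pi,\wh\pi)\geq c\,\e_N$ for every $\wh Q\in\mathcal K_N$.
\end{prop}

\noindent
In the second situation there are no forced jumps, and no averaging in time is needed. Let $P_t(\cdot|x)$ be the law of $X(t)$ started at $x$.

\begin{prop}\label{prop:time}
Suppose that $t^\star$ is infinite, that $\lambda$ is the restriction of a $C^1$ function, and that $Q$ has a density $q(z|u)$ that is $C^3$ on $\R^d\times\R^d$ and vanishes for $z\notin K$. Let $T>0$. For each $N\geq2$ there is $\wh Q\in\mathcal K_N$ such that
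$$\sup_{x\in E}\,\sup_{t\leq T}W_1\big(P_t(\cdot|x),\wh P_t(\cdot|x)\big)\leq C\e_N.$$
If $\lambda(x)>0$, then $\sup_{t\leq T}W_1\big(P_t(\cdot|x),\wh P_t(\cdot|x)\big)\geq c\,\e_N$ for every $\wh Q\in\mathcal K_N$.
\end{prop}

\begin{rem}
Mixing $\wh Q_N$ with the uniform law on its grid, with weight $N^{-2}$, changes $\Delta$ by at most $2N^{-2}$. When $t^\star$ is bounded, one can therefore keep the rates of Proposition \ref{prop:upper} and make all the transition probabilities of the chain $(\wh Z_n)$ positive, as the estimation method of \cite{AG} requires.
\end{rem}

\section{Illustration on two examples}\label{s:4}

In both examples $F=(1,0,\dots,0)$ and $\lambda=1$. The first one is a $d$-dimensional version of the TCP process with forced jumps that underlies the simulations of \cite{AG}:
\begin{equation}\label{eq:tcp}
E=(-1,1)^d,\qquad Q(\cdot|u)=\delta_{u/2}.
\end{equation}
For the second one, let $d\geq3$, $1<p<p_d$ and $r=p/(p-1)$. With $\mathcal U$ denoting the uniform law, set
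\begin{equation}\label{eq:slab}
E=(-1,5)^d,\qquad Q(\cdot|t,y)=w\,\mathcal U\big([a,a+w^r]\times[0,1]^{d-1}\big)+(1-w)\,\mathcal U\big([3,4]\times[0,1]^{d-1}\big),
\end{equation}
where $w=\min((y_1-1)_+,1)$ and $a=\min((y_2)_+,1)$. Both examples satisfy Assumptions \ref{hyp:main}. For $w>0$, the first term in \eqref{eq:slab} has $\mathbb L^p$ norm $w^{1-r+r/p}=1$, so the densities of this kernel are bounded in $\mathbb L^p$.

\begin{prop}\label{prop:sharp}
For each $\alpha>0$, one has $e_N\geq cN^{-2/(2d-1)}$ in example \eqref{eq:tcp} and $e_N\geq cN^{-(3-1/p)/(2d-1)}$ in example \eqref{eq:slab}.
\end{prop}

\noindent
The table gives the order of the number of post-jump locations needed for a uniform accuracy $\e$, when $\alpha\geq\alpha_0$. The first row is what quantization bounds guarantee. The other two rows are sharp, the last one provided that the process can jump.

\begin{center}
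\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
&$d=1$&$d=2$&$d\geq3$\\\hline
Quantization bound&$\e^{-1}$&$\e^{-2}$&$\e^{-d}$\\
Worst case, attained by \eqref{eq:tcp}&$\e^{-1/2}$&$\e^{-3/2}$&$\e^{-(d-1/2)}$\\
Under Assumption \ref{hyp:dens}&$\e^{-1/2}$&$\e^{-1}\sqrt{\log(1/\e)}$&$\e^{-(d-1)}$
\end{tabular}
\end{center}

\begin{rem}
We do not know whether the logarithm is needed at $p=p_d$, nor the exact rate for non-smooth densities in the plane. Our results count post-jump locations and do not address the cost of computing the weights.
\end{rem}

\appendix
\section{Proofs}\label{s:app}

\subsection{Proof of Proposition \ref{prop:charac}}\label{ss:charac}

For a bounded function $g$ on $\overline E$, set
$$Hg(x)=\int_0^{t^\star(x)}e^{-\alpha t}G(t|x)\,g(\Phi(t|x))\,\ud t,$$
$$\Pi g(x)=\E_x\big[e^{-\alpha T_1}g(\Phi(T_1|x))\big]=H(\lambda g)(x)+e^{-\alpha t^\star(x)}G(t^\star(x)|x)\,g(\Phi(t^\star(x)|x)).$$
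The last term is absent if $t^\star$ is infinite. Since $\overline U$ is a compact subset of $E$, the number $t_0=\min(1,\inf_Ut^\star)$ is positive. From $1-\Pi1=\alpha H1$, we see that $\rho=\sup_U\Pi1$ satisfies
\begin{equation}\label{eq:rho}
1-\rho\geq\alpha\,t_0\,e^{-(\alpha+\|\lambda\|_\infty)}.
\end{equation}
Hence $m_x$ has mass at most $1/(1-\rho)$, and $T_n\to\infty$. The same argument applies to any kernel carried by a compact subset of $E$. By the strong Markov property, the function $v(x)=\mu_x(\varphi)/\alpha$ satisfies
\begin{equation}\label{eq:v}
v(x)=H\varphi(x)+m_x(H\varphi),\qquad v=\sum_{n\geq0}(\Pi Q)^nH\varphi=H\varphi+\Pi Qv.
\end{equation}

\paragraph{Proof of (i).} Let $\kappa\geq1$ be a Lipschitz constant of $F$, and let $x,x'\in U$. For $t\leq\min(t^\star(x),t^\star(x'))$, Gronwall's lemma gives
$$|\Phi(t|x)-\Phi(t|x')|+|G(t|x)-G(t|x')|\leq Ce^{\kappa t}|x-x'|.$$
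Suppose that $t^\star$ is finite. The interval between $t^\star(x)$ and $t^\star(x')$ then has length at most $C|x-x'|$ and lies in $[t_0,\infty)$. The maps $\Phi(t^\star(\cdot)|\cdot)$ and $G(t^\star(\cdot)|\cdot)$ are Lipschitz on $U$, and $\|e^{-\alpha t^\star}\|_{L(U)}\leq C(1+\alpha)e^{-\alpha t_0}$. Whether $t^\star$ is finite or not, we obtain, with $C$ independent of $\alpha$,
\begin{equation}\label{eq:lip}
\|Hg\|_{L(U)}+\|\Pi g\|_{L(U)}\leq C\left(\int_0^{\sup t^\star}e^{(\kappa-\alpha)t}\,\ud t+(1+\alpha)e^{-\alpha t_0}\right)\|g\|_{L(\overline E)}.
\end{equation}
Moreover $\|Qg\|_{L(\overline E)}\leq C\|g\|_{L(U)}$ by Assumptions \ref{hyp:main}(b). So there is $\alpha_0>\kappa$ such that $\Pi Q$ has norm at most $1/2$ for $\|\cdot\|_{L(U)}$ whenever $\alpha\geq\alpha_0$.

Let $\varphi$ be $1$-Lipschitz. After subtracting a constant, we may assume that $|\varphi|\leq\operatorname{diam}E$. The series in \eqref{eq:v} gives $\|v\|_{L(U)}\leq C$. For $s<t^\star(x)$, \eqref{eq:v} and the flow property also give
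$$v(x)=\int_0^se^{-\alpha t}G(t|x)\,(\varphi+\lambda Qv)(\Phi(t|x))\,\ud t+e^{-\alpha s}G(s|x)\,v(\Phi(s|x)).$$
The integrand is continuous. Thus $v$ is differentiable along the flow, with
\begin{equation}\label{eq:Xv}
\X v=(\alpha+\lambda)v-\varphi-\lambda Qv.
\end{equation}
The right-hand side is Lipschitz on $U$, so that $\|v\|_{M(U)}\leq C$.

Finally, $\wh v-v=\Pi\wh Q(\wh v-v)+\Pi(\wh Q-Q)v$. Let $D=\|v\|_{M(U)}\Delta(Q,\wh Q)$. Since $\wh Q$ is carried by $U$, we get first $\sup_U|\wh v-v|\leq\rho D/(1-\rho)$, and then
\begin{equation}\label{eq:final}
\sup_{x\in E}|\wh\mu_x(\varphi)-\mu_x(\varphi)|\leq\frac{\alpha}{1-\rho}\,\|v\|_{M(U)}\,\Delta(Q,\wh Q).
\end{equation}
This proves \eqref{eq:up}.

\paragraph{Proof of (ii).} Take $\varphi=(\alpha+\lambda)\psi-\X\psi$. Its Lipschitz constant is at most $C\|\psi\|_{M(E)}$. The integrand of $H\varphi(x)$ is the derivative of $-e^{-\alpha t}G(t|x)\psi(\Phi(t|x))$, and $\psi$ vanishes near $\partial E$. Hence $H\varphi=\psi$, and \eqref{eq:v} becomes
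\begin{equation}\label{eq:dynkin}
\mu_x\big((\alpha+\lambda)\psi-\X\psi\big)=\alpha\psi(x)+\alpha\,m_x(\psi).
\end{equation}
The same identity holds for $\wh X$. Subtracting the two gives \eqref{eq:low}.\fin

\subsection{Proof of Proposition \ref{prop:upper}}

In the coordinates $(t,y)$, we write $\|\cdot\|_M$ for the norm defined with $\X=\partial_t$. Let $\mathcal B$ be its unit ball on $I$, a convex and symmetric set. The Lebesgue measure of $A$ is denoted by $|A|$.

\begin{lem}\label{lem:cub}
Let $n\geq2$. In each case below there is a set $\Gamma\subset I$ of at most $Cn$ points with the following property. For every finite measure $\nu\geq0$ on $I$ of the stated kind, there is a measure $\wh\nu\geq0$ on $\Gamma$, of the same mass, such that $\sup_{\psi\in\mathcal B}|\nu(\psi)-\wh\nu(\psi)|$ is at most
\begin{enumerate}[(i)]
\item $C\nu(I)\,n^{-2/(2d-1)}$, for arbitrary $\nu$;
\item $C\|q\|_{C^2}\sqrt{\log n}/n$, if $d=2$ and $\nu$ has a $C^2$ density $q$ that vanishes near $\partial I$;
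\item $C\|q\|_p$ times the quantity in Proposition \ref{prop:upper}(iii) with $N=n$, if $d\geq3$ and $\nu$ has a density $q\in\mathbb L^p$.
\end{enumerate}
\end{lem}

\subsubsection{General measures}

Use $\Gamma_0$ and the rounding of Section \ref{s:3}. Rounding $y$ changes $\psi\in\mathcal B$ by at most $\sqrt d\,k^{-2}$. The random rounding of $t$ replaces $\psi(\cdot,y)$, in expectation, by its piecewise linear interpolant with step $1/k$. Since $\partial_t\psi$ is $1$-Lipschitz, this costs at most $k^{-2}/8$. This proves (i).

\subsubsection{Densities in the plane}

Davenport's theorem \cite{Dav} provides points $z_1,\dots,z_{2n}\in I$ whose discrepancy function
$$D(t,y)=\frac1{2n}\#\{i:z_i\in[0,t]\times[0,y]\}-ty$$
satisfies $\|D\|_{\mathbb L^2(I)}\leq C\sqrt{\log n}/n$. Let $\psi\in\mathcal B$ and $g=q\psi$. The function $g$ vanishes near $\partial I$, and $\partial_tg$ has Lipschitz constant at most $C\|q\|_{C^2}$. Hence $g(t,y)=\int_t^1\!\int_y^1\partial_y\partial_tg$, and Fubini's theorem gives
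$$\Big|\frac1{2n}\sum_ig(z_i)-\int_Ig\Big|=\Big|\int_ID\,\partial_y\partial_tg\Big|\leq C\|q\|_{C^2}\frac{\sqrt{\log n}}n.$$
So the measure $(2n)^{-1}\sum_iq(z_i)\delta_{z_i}$ has the required accuracy. The choice $\psi=1$ shows that its mass differs from $\nu(I)$ by at most the same bound. We rescale it to mass $\nu(I)$, or replace it by $\nu(I)\delta_{z_1}$ if it is zero. This at most doubles the bound and proves (ii).

\subsubsection{Densities in higher dimension}

\paragraph{Entropy.} We claim that, for $d\geq3$, the set $\mathcal B$ has an $\e$-net in the uniform norm with at most $\exp(C\e^{1-d})$ elements. Expand $\psi\in\mathcal B$ in the Faber--Schauder basis in the variable $t$:
$$\psi(t,y)=(1-t)\psi(0,y)+t\psi(1,y)+\sum_{j\geq0}\ \sum_{|J|=2^{-j}}c_J(y)\,\tau_J(t).$$
Here $J=[s,s+2^{-j}]$ is a dyadic interval, $\tau_J$ is the tent function of height $1$ on $J$, and
$$c_J(y)=\frac12\int_s^{s+2^{-j-1}}\big[\partial_t\psi(t,y)-\partial_t\psi(t+2^{-j-1},y)\big]\ud t.$$
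In particular $\|c_J\|_L\leq2^{-j}$. By the theorem of Kolmogorov and Tikhomirov \cite{KT}, the ball of radius $R$ for $\|\cdot\|_{L([0,1]^{d-1})}$ has a uniform $\e$-net with at most $\exp(C(R/\e)^{d-1})$ elements. For $\e\geq R$ we take the net $\{0\}$.

Approximate $\psi(0,\cdot)$ and $\psi(1,\cdot)$ within $\e$, and each $c_J$ of level $j$ within $\e2^{-j/4}$. The tents of one level do not overlap, so the total error is at most $C\e$. The logarithm of the number of approximants is at most
$$C\e^{1-d}\Big(2+\sum_{j\geq0}2^j\,2^{-3j(d-1)/4}\Big).$$
The series converges because $d\geq3$, which proves the claim.

\paragraph{The grid.} For $i\geq0$, let $\mathcal N_i$ be a $2^{-i}$-net of $2\mathcal B$ with at most $\exp(C_12^{i(d-1)})$ elements. Consider all the sets $\{g>2^{-i}\}$, with $i\geq0$ and $g\in\mathcal N_i$, whose volume exceeds $(C_1+1)2^{i(d-1)}/n$. The probability that $n$ independent uniform points of $I$ miss one of these sets is at most $\sum_{i\geq0}\exp(-2^{i(d-1)})<1$. Fix $n$ points that meet them all, and let $\Gamma$ be their union with $\Gamma_0$.

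Let $\psi\in\mathcal B$ and $\overline\psi=\psi-\max_\Gamma\psi\in2\mathcal B$. If $g\in\mathcal N_i$ is within $2^{-i}$ of $\overline\psi$, then
$$\{\overline\psi>2^{1-i}\}\subset\{g>2^{-i}\}\subset\{\overline\psi>0\}.$$
The last set does not meet $\Gamma$, so the middle one has volume at most $(C_1+1)2^{i(d-1)}/n$. It follows that $|\{\overline\psi>s\}|\leq Cs^{1-d}/n$ for all $s>0$. In addition, part (i) applied to Dirac masses gives $\overline\psi\leq h=Cn^{-2/(2d-1)}$ on $I$. Let $r\in[1,\infty)$ be the conjugate exponent of $p$. Then
\begin{equation}\label{eq:onesided}
\|\overline\psi_+\|_r^r\leq\int_0^hrs^{r-1}\min\Big(1,\frac{Cs^{1-d}}n\Big)\ud s\leq C\begin{cases}n^{-(2r+1)/(2d-1)}&\text{if }r>d-1,\\ (\log n)/n&\text{if }r=d-1,\\ n^{-r/(d-1)}&\text{if }r<d-1.\end{cases}
\end{equation}

\paragraph{The weights.} The nonnegative measures on $\Gamma$ of mass $\nu(I)$ form a compact convex set, and $(\wh\nu,\psi)\mapsto\nu(\psi)-\wh\nu(\psi)$ is continuous and affine in each variable. The symmetry of $\mathcal B$ and the minimax theorem \cite{Sion} give
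$$\min_{\wh\nu}\sup_{\psi\in\mathcal B}|\nu(\psi)-\wh\nu(\psi)|=\sup_{\psi\in\mathcal B}\min_{\wh\nu}\big(\nu(\psi)-\wh\nu(\psi)\big)=\sup_{\psi\in\mathcal B}\nu(\overline\psi)\leq\|q\|_p\sup_{\psi\in\mathcal B}\|\overline\psi_+\|_r.$$
Now $r>d-1$ is equivalent to $p<p_d$, and $2+1/r=3-1/p$. So \eqref{eq:onesided} proves (iii), and the lemma is established.

\subsubsection{Conclusion}

Apply Lemma \ref{lem:cub} to the pull-back of $\chi_jQ(\cdot|u)$ by $\Theta_j$. If $Q(\cdot|u)$ has a density $q(\cdot|u)$, the pull-back has density $(\chi_jq(\cdot|u))\circ\Theta_j\,|\det D\Theta_j|$. This density vanishes near $\partial I$, and it is bounded in $C^2$ or in $\mathbb L^p$, uniformly in $u$, under the corresponding assumption.

The weights are explicit, hence measurable in $u$, in cases (i) and (ii). In case (iii), fix a dense sequence of probability vectors on $\Gamma$. Select the first one which, once multiplied by the mass, has an error less than twice the uniform bound. This selection is measurable because $\mathcal B$ is separable in the uniform norm.

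The resulting kernel is Markovian and is carried by at most $Cn$ points of $U$. Since $\|\psi\circ\Theta_j\|_M\leq C\|\psi\|_{M(U)}$, summing over $j$ bounds $\Delta(Q,\wh Q)$. It remains to take $n=\lfloor N/C\rfloor$. For bounded $N$, any kernel carried by one point of $U$ will do, since $\Delta\leq2$. The statement on $e_N$ follows from \eqref{eq:up}.\fin

\subsection{Proof of Proposition \ref{prop:lower} and Corollary \ref{cor:main}}

\begin{lem}\label{lem:fool}
Let $m\geq0$ be a finite measure on $K$ that is not singular. There is $c>0$ such that, for every $N\geq2$ and every set $\mathcal E$ of at most $N$ points, some function $\psi$ with compact support in $E$ satisfies
$$\|\psi\|_{M(E)}\leq1,\qquad\psi\leq0\text{ on }\mathcal E,\qquad m(\psi)\geq c\,\e_N.$$
\end{lem}

\noindent
Under the assumption of Proposition \ref{prop:lower}, the measure $m_x$ is not singular. Apply the lemma to $m_x$ and to the set $\mathcal E$ that carries $\wh Q$. Then $\wh m_x(\psi)\leq0$, and \eqref{eq:low} gives $W_1(\mu_x,\wh\mu_x)\geq c\,\e_N$. Together with Proposition \ref{prop:upper}, this also proves Corollary \ref{cor:main}.

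We turn to the lemma. It suffices to treat large $N$. There is a set $A\subset K$ of positive volume on which $m$ dominates a positive multiple of the Lebesgue measure. Take the chart \eqref{eq:chart} at a density point $z$ of $A$. The set $\Theta(I)$ lies within distance $C\delta$ of $z$, and the Jacobian of $\Theta$ is of order $\delta^d$. So $A_0=I\cap\Theta^{-1}(A)$ has volume at least $15/16$ if $\delta$ is small. We fix such a $\delta$ and keep the names $m$ and $\mathcal E$ in the chart. For some $c_0>0$, we then have
\begin{equation}\label{eq:mass}
\forall\,B\subset I\text{ measurable},\quad|B|\geq1/8\ \Longrightarrow\ m(B)\geq c_0.
\end{equation}
It is enough to construct $\psi$ with compact support in $(-1,2)^d$ and $\|\psi\|_M\leq C$. We then transport it by $\Theta$, extend it by zero and divide it by a constant.

\subsubsection{Dimensions other than two}

In any dimension, let $b$ denote a fixed smooth function with values in $[0,1]$, compactly supported in the open unit cube, and equal to $1$ on a set of volume at least $1/2$.

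If $d=1$, cut $[0,1]$ into $k=2N$ equal open intervals. At least half of them do not meet $\mathcal E$. Set $\psi(t)=k^{-2}\sum_ib(kt-i)$, where the sum runs over these intervals.

If $d\geq3$, cut $[0,1]^{d-1}$ into open cubes of side $1/k$, with $k=\lceil(2N)^{1/(d-1)}\rceil$. At least half of them contain the $y$-component of no point of $\mathcal E$. Set $\psi(t,y)=k^{-1}b(t)\sum_ib(ky-i)$, where the sum runs over these cubes.

In both cases $\|\psi\|_M\leq C$, $\psi\geq0$ and $\psi=0$ on $\mathcal E$. Moreover $\psi\geq c\,\e_N$ on a set of volume at least $1/8$, and \eqref{eq:mass} concludes.

\subsubsection{Dimension two}

We integrate the Riesz product of Hal\'asz \cite{Hal} in both variables, and then regularize it along the flow.

\paragraph{The Riesz product.} Choose $n$ with $4N\leq2^n<8N$, and set $k=\lfloor n/2\rfloor$ and $\gamma=k^{-1/2}$. We may assume that $\gamma\leq1/2$. Call a dyadic rectangle $R=J\times J'\subset I$ \emph{empty} if its interior does not meet $\mathcal E$. Let $h_R(t,y)=h_J(t)h_{J'}(y)$, where $h_J$ is $1$ on the left half of $J$, $-1$ on the right half and $0$ elsewhere. The primitive
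$$\Lambda_R(t,y)=\int_0^t\!\int_0^yh_R$$
is a product of two tents. It vanishes outside the interior of $R$, satisfies $0\leq\Lambda_R\leq|R|$, and is at least $|R|/16$ on a quarter of $R$.

For $1\leq j\leq k$, let $f_j$ be the sum of the $h_R$ over the empty rectangles of size $2^{-j}\times2^{j-n}$. At least three quarters of the $2^n$ rectangles of this size are empty. On $\R^2$, define
$$S=\operatorname{Im}\prod_{j=1}^k(1+\mathrm i\gamma f_j),\qquad\Psi(t,y)=\int_0^t\!\int_0^yS.$$
Since $|f_j|\leq1$, we have $|S|\leq(1+1/k)^{k/2}\leq2$.

Let $j_1<\dots<j_s$, and take one rectangle of each of the corresponding sizes. Their horizontal sides have distinct lengths, and so do their vertical sides. The product of their Haar functions is therefore, almost everywhere, either $0$ or $\pm h_R$, where $R$ is their intersection. Hence $f_{j_1}\cdots f_{j_s}$ is a sum of terms $\pm h_R$ over non-overlapping empty rectangles of size $2^{-j_s}\times2^{j_1-n}$. Its primitive vanishes on $\mathcal E$ and outside $I$, and is bounded by $2^{-n-(j_s-j_1)}$.

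Expanding $S$, we conclude that $\Psi$ vanishes on $\mathcal E$ and outside $I$. The terms with $s\geq2$ contribute to $\Psi$ at most, in absolute value,
$$2^{-n}\sum_{1\leq j<j'\leq k}\gamma^2(1+\gamma)^{j'-j-1}2^{-(j'-j)}\leq2^{-n}k\gamma^2\sum_{l\geq1}(3/2)^{l-1}2^{-l}=2^{1-n}.$$
Each of the $k$ terms with $s=1$ is nonnegative, and is at least $\gamma2^{-n}/16$ on a set of area at least $3/16$. By \eqref{eq:mass},
\begin{equation}\label{eq:mPsi}
m(\Psi)\geq\big(c_0\sqrt k/16-C\big)\,2^{-n}.
\end{equation}

\paragraph{Regularization.} The function $\partial_t\Psi$ need not be Lipschitz in $t$. Let $\ell=2^{k-n}$, so that $\ell^2\leq2^{-n}$. Every rectangle in the expansion of $S$ has height at most $\ell$. Hence $S(t,\cdot)$ has integral zero over each dyadic interval of length $\ell$. The function $S_1(t,y)=\int_0^yS(t,y')\,\ud y'$ is thus bounded by $2\ell$, and it is $2$-Lipschitz in $y$. Set
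$$\psi_0(t,y)=\frac1\ell\int_t^{t+\ell}\Psi(s,y)\,\ud s,\qquad\text{so that}\qquad\partial_t\psi_0(t,y)=\frac1\ell\int_t^{t+\ell}S_1(s,y)\,\ud s.$$
Then $\partial_t\psi_0$ is $4$-Lipschitz in $t$ and $2$-Lipschitz in $y$. Since $\psi_0$ is supported in $[-\ell,1]\times[0,1]$, it follows that $\|\psi_0\|_M\leq C$. Since $\Psi$ is $2\ell$-Lipschitz in $t$, we also have $|\psi_0-\Psi|\leq\ell^2\leq2^{-n}$.

Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(-1,2)^2$ and equal to $1$ on $[-\frac12,\frac32]^2$. Set $\psi=\psi_0-2^{-n}\chi$. Then $\|\psi\|_M\leq C$ and $\Psi-2^{1-n}\leq\psi\leq\Psi$ everywhere. In particular $\psi\leq0$ on $\mathcal E$. By \eqref{eq:mPsi}, $m(\psi)\geq c\sqrt{\log N}/N$ for large $N$.\fin

\subsection{Proof of Proposition \ref{prop:inv}}

We use the notation of Subsection \ref{ss:charac}. We first show that \eqref{eq:up} holds for $0<\alpha\leq\alpha_0$, with a constant that does not depend on $\alpha$. Let $\varphi$ be $1$-Lipschitz, with $|\varphi|\leq\operatorname{diam}E$. Since $T_1$ is bounded and $\alpha|v|\leq\|\varphi\|_\infty$, \eqref{eq:v} gives
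$$\sup_{x\in E}\big|v(x)-\E_x[Qv(\Phi(T_1|x))]\big|\leq C.$$
The oscillation of $Qv$ is at most $(1-\eta)\osc_Ev$. Hence $\osc_Ev\leq2C/\eta$.

Fix $x_0\in E$ and subtract the bounded constant $\alpha v(x_0)$ from $\varphi$. This replaces $v$ by $v-v(x_0)$, so we may assume that $\|v\|_\infty\leq C$. The Lipschitz condition in total variation then gives $\|Qv\|_{L(\overline E)}\leq C$. As $t^\star$ is bounded, the factor in \eqref{eq:lip} is bounded uniformly in $\alpha$. Thus \eqref{eq:v} and \eqref{eq:Xv} yield $\|v\|_{M(U)}\leq C$. By \eqref{eq:rho} and \eqref{eq:final}, the bound \eqref{eq:up} holds uniformly in $\alpha\leq\alpha_0$. This extends Corollary \ref{cor:main} to every $\alpha>0$.

By invariance, $\pi=\int\mu_x\,\pi(\ud x)$ and $\wh\pi=\int\wh\mu_x\,\wh\pi(\ud x)$. For $\wh Q=\wh Q_N$, we deduce
$$|\wh\pi(\varphi)-\pi(\varphi)|\leq\sup_{x\in E}|\wh\mu_x(\varphi)-\mu_x(\varphi)|+\alpha\osc_Ev\leq C\e_N+C\alpha.$$
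The upper bound follows by letting $\alpha$ go to $0$.

For the lower bound, take $\alpha=1$ and integrate \eqref{eq:dynkin} against $\pi$. This gives $\pi(\lambda\psi-\X\psi)=m(\psi)$, where $m=\int m_x\,\pi(\ud x)$ is finite, nonzero and absolutely continuous. Choose $\psi$ by Lemma \ref{lem:fool}, with $\mathcal E$ the set that carries $\wh Q$. The same identity for $\wh X$ gives $\wh\pi(\lambda\psi-\X\psi)\leq0$. Since $\lambda\psi-\X\psi$ is $C$-Lipschitz, we get $W_1(\pi,\wh\pi)\geq c\,\e_N$.\fin

\subsection{Proof of Proposition \ref{prop:time}}

\subsubsection{Upper bound}

We may assume that $N$ is large. Apply Lemma \ref{lem:cub} to the pull-backs of the measures $\chi_j(z)\,\ud z$ and sum over $j$. We obtain a measure $\sigma\geq0$, carried by at most $N$ points of $U$, such that
$$\Big|\sigma(g)-\int g\Big|\leq C\e_N\|g\|_{M(U)}$$
for every $g$ that vanishes outside $K$. Define
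$$\wh Q\psi(u)=\frac{\sigma\big(q(\cdot|u)\psi\big)}{\sigma\big(q(\cdot|u)\big)}.$$
Use the previous bound with $g=q(\cdot|u)\psi$ and with $g=\partial_{u_i}q(\cdot|u)\psi$. As functions of $u\in\overline E$, and in the $C^1$ norm, the numerator is within $C\e_N\|\psi\|_{M(U)}$ of $Q\psi$ and the denominator is within $C\e_N$ of $1$. So $\wh Q$ is well defined, and the operator $B=\lambda(\wh Q-Q)$ satisfies
\begin{equation}\label{eq:B}
\|B\psi\|_{C^1(\overline E)}\leq C\e_N\|\psi\|_{M(U)}.
\end{equation}

The flow leaves $\overline E$ invariant in positive time. The semigroups $P_t$ and $\wh P_t$ on $C(\overline E)$ have generators $\mathcal A=\X+\lambda(Q-\mathrm{Id})$ and $\wh{\mathcal A}=\mathcal A+B$. Both are bounded perturbations of $\X$, so they have the same domain. The operator $B$ is bounded from $C(\overline E)$ to $C^1(\overline E)$, which is contained in this domain.

Let $\varphi$ be $1$-Lipschitz, with $|\varphi|\leq\operatorname{diam}E$. Conditioning on the first jump gives
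$$P_t\varphi(x)=G(t|x)\varphi(\Phi(t|x))+\int_0^tG(s|x)\,(\lambda QP_{t-s}\varphi)(\Phi(s|x))\,\ud s.$$
Since $Q$ maps bounded functions to Lipschitz ones, $\|P_t\varphi\|_{L(\overline E)}\leq C$ for $t\leq T$. The function $v_t=\int_0^tP_s\varphi\,\ud s$ satisfies $\mathcal Av_t=P_t\varphi-\varphi$. Solving this equation for $\X v_t$ shows that $\|v_t\|_{M(U)}\leq C$ for $t\leq T$. Duhamel's formula and an integration by parts in $s$ now give
$$\wh P_t\varphi-P_t\varphi=\int_0^t\wh P_{t-s}BP_s\varphi\,\ud s=Bv_t+\int_0^t\wh P_{t-s}\,\wh{\mathcal A}Bv_s\,\ud s.$$
As $\|\wh{\mathcal A}g\|_\infty\leq C\|g\|_{C^1(\overline E)}$, the bound \eqref{eq:B} shows that the right-hand side is at most $C\e_N$ in the uniform norm.

\subsubsection{Lower bound}

Let $m(\psi)=\int_0^TP_t(\lambda Q\psi)(x)\,\ud t$. This measure is finite and absolutely continuous, and it is nonzero because $\lambda(x)>0$. Given $\wh Q\in\mathcal K_N$, choose $\psi$ by Lemma \ref{lem:fool}. Dynkin's formula reads
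$$P_T\psi(x)-\psi(x)+\int_0^TP_t(\lambda\psi-\X\psi)(x)\,\ud t=m(\psi)\geq c\,\e_N.$$
The same expression for $\wh X$ is nonpositive, since $\wh Q\psi\leq0$. The difference between the two is at most $C\sup_{t\leq T}W_1(P_t(\cdot|x),\wh P_t(\cdot|x))$.\fin

\subsection{Proof of Proposition \ref{prop:sharp}}

Let $\mathcal E$ have at most $N$ points, and set $k=\lceil(2N)^{1/(2d-1)}\rceil$. By \eqref{eq:low}, it suffices to find a point $x$ and a function $\psi$ with compact support in $E$ such that $\|\psi\|_{M(E)}\leq C$, $\psi\leq0$ on $\mathcal E$, and $m_x(\psi)$ has the required size. We use the function $b$ from the proof of Lemma \ref{lem:fool}.

\subsubsection{The TCP process}

The case $d=1$ follows from Proposition \ref{prop:lower}, so let $d\geq2$. Cut $[0.3,0.4]^{d-1}$ into $k^{2d-2}$ open cubes of side $1/(10k^2)$. One of them, with center $y_0$, contains the $y$-components of at most $N/k^{2d-2}\leq k/2$ points of $\mathcal E$. Cut $(0,1/2)$ into $k$ equal open intervals. At least half of them contain the $t$-component of none of these points. Summing over such intervals, set
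$$g(t)=k^{-2}\sum_ib(2kt-i),\qquad\psi(t,y)=\chi(t,y)\big(g(t)-20\,|y-y_0|_\infty\big).$$
Here $\chi\geq0$ is a fixed smooth function, equal to $1$ on $[0,\frac12]\times[0.3,0.4]^{d-1}$ and compactly supported in $(-1,1)\times(\frac14,\frac12)^{d-1}$. Then $\|\psi\|_{M(E)}\leq C$. At a point of $\mathcal E$, either $y$ is in the chosen cube and $g(t)=0$, or $20|y-y_0|_\infty\geq k^{-2}\geq g(t)$. So $\psi\leq0$ on $\mathcal E$.

Start from $x=(0,2y_0)$. Then $Z_1=(T_1/2,y_0)$. For $n\geq2$, the $y$-coordinates of $Z_n$ are at most $0.2$, so that $\psi(Z_n)=0$. Therefore
$$m_x(\psi)=\int_0^1e^{-(\alpha+1)t}g(t/2)\,\ud t\geq ck^{-2}\geq cN^{-2/(2d-1)}.$$

\subsubsection{The kernel with densities}

Among the $k$ slabs $\{i/k<t<(i+1)/k\}$, $0\leq i<k$, one contains at most $N/k\leq k^{2d-2}/2$ points of $\mathcal E$. Write it as $\{|t-a|<1/(2k)\}$. Cut $[0,1]^{d-1}$ into open cubes of side $k^{-2}$. At least half of them contain the $y$-component of none of these points. Summing over such cubes, set
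$$g(y)=k^{-2}\sum_ib(k^2y-i),\qquad\psi(t,y)=\chi(t,y)\big(g(y)-4(t-a)^2\big).$$
Here $\chi\geq0$ is a fixed smooth function, equal to $1$ on $[0,2]\times[0,1]^{d-1}$ and compactly supported in $E\cap\{t<3\}$. Then $\|\psi\|_{M(E)}\leq C$ and $\int g\geq k^{-2}/4$. At a point of $\mathcal E$ inside the slab, $g(y)=0$. Outside the slab, $4(t-a)^2\geq k^{-2}\geq g(y)$. So $\psi\leq0$ on $\mathcal E$.

Start from $x=(0,1+w,a,0,\dots,0)$, where $w^r=1/(8k)$. The first jump occurs by time $5$, and $Z_1$ has the law \eqref{eq:slab} with parameters $w$ and $a$, whatever the value of $T_1$. After this jump $y_1\leq1$, so all later post-jump locations lie in $\{t\geq3\}$, where $\psi$ vanishes. Therefore
$$m_x(\psi)\geq e^{-5\alpha}\,w\Big(\frac1{4k^2}-4w^{2r}\Big)=\frac{3\,e^{-5\alpha}\,w}{16k^2}\geq ck^{-2-1/r}\geq cN^{-(3-1/p)/(2d-1)}.$$
This completes the proof.\fin

\begin{thebibliography}{99}

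\bibitem{AG} R. Aza\"is and A. Genadot. A new characterization of the jump rate for piecewise-deterministic Markov processes with discrete transitions. arXiv:1606.06130.

\bibitem{BBD} A. Bertazzi, J. Bierkens and P. Dobson. Approximations of piecewise deterministic Markov processes and their convergence properties. arXiv:2109.11827.

\bibitem{BdSD} A. Brandejsky, B. de Saporta and F. Dufour. Numerical method for expectations of piecewise-deterministic Markov processes. arXiv:1105.0839.

\bibitem{Chen} W. W. L. Chen. On irregularities of distribution and approximate evaluation of certain functions. \emph{Quart. J. Math. Oxford}, 36, 1985.

\bibitem{Dav} H. Davenport. Note on irregularities of distribution. \emph{Mathematika}, 3, 1956.

\bibitem{Davis} M. H. A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.

\bibitem{dSDG} B. de Saporta, F. Dufour and K. Gonzalez. Numerical method for optimal stopping of piecewise deterministic Markov processes. \emph{Ann. Appl. Probab.}, 20, 2010.

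\bibitem{EGNS} M. Ehler, M. Gr\"af, S. Neumayer and G. Steidl. Curve based approximation of measures on manifolds by discrepancy minimization. arXiv:1910.06124.

\bibitem{GL} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730, Springer, 2000.

\bibitem{Hal} G. Hal\'asz. On Roth's method in the theory of irregularities of point distributions. In \emph{Recent Progress in Analytic Number Theory}, volume 2. Academic Press, 1981.

\bibitem{HW} D. Haussler and E. Welzl. $\e$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.

\bibitem{HZ} J. H. Huggins and J. Zou. Quantifying the accuracy of approximate diffusions and Markov chains. arXiv:1605.06420.

\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\e$-entropy and $\e$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.

\bibitem{KLST} P. Kritzer, G. Leobacher, M. Sz\"olgyenyi and S. Thonhauser. Approximation methods for piecewise deterministic Markov processes and their costs. arXiv:1712.09201.

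\bibitem{MN} G. Migliorati and F. Nobile. Stable high-order randomized cubature formulae in arbitrary dimension. arXiv:1812.07761.

\bibitem{PW} G. Pag\`es and B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. \emph{SIAM J. Numer. Anal.}, 50, 2012.

\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.

\end{thebibliography}

\end{document}
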